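# The Horseshoe Likelihood Has One Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global scale τ of the horseshoe prior is meant to do the job of the mixing weight in a discrete mixture. The log-likelihood of a mixing weight is concave for all data, and this paper asks whether τ has a comparable property. We prove that it does: every observation contributes a strictly concave function of log(1+τ). The marginal maximum-likelihood estimate is therefore unique, and an explicit inequality decides when it collapses to zero. The posterior under the half-Cauchy prior is also unimodal. These results sit at a sharp boundary. In a family containing the horseshoe, Strawderman–Berger, normal–exponential–gamma and Student-t priors, the likelihood is unimodal for all data if and only if the tails are at least as heavy as the Cauchy. With any lighter tail, the number of modes is unbounded. Finally, a two-block Gibbs sampler for the horseshoe has relaxation time at most linear in the dimension, up to a squared logarithm of the largest observation. For the lighter-tailed priors this time can be exponential.

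**Keywords:** empirical Bayes; Gibbs sampling; log-concavity; marginal likelihood; normal scale mixtures.

## 1 Introduction

### 1.1 The question

Let $y_1,\dots,y_p$ follow the model
$$
(y_i\mid\theta_i)\sim N(\theta_i,1),\qquad (\theta_i\mid\lambda_i,\tau)\sim N(0,\tau^2\lambda_i^2),
$$
where the $\lambda_i$ are independent copies of a positive variable $\lambda$. The horseshoe prior of Carvalho, Polson and Scott (2010) gives both $\lambda$ and $\tau$ the half-Cauchy distribution $C^+(0,1)$.

Write $m_\tau(y)$ for the density of one observation given $\tau$. The likelihood ratio against pure noise is
$$
L(\tau,y)=\frac{m_\tau(y)}{m_0(y)}=E\{h_y(\tau^2\lambda^2)\},\qquad h_y(v)=\frac{1}{\sqrt{1+v}}\exp\left\{\frac{y^2v}{2(1+v)}\right\}. \tag{1}
$$
All sharing of information between coordinates, whether fully Bayes or empirical Bayes, passes through
$$
\ell(\tau)=\sum_{i=1}^p\log L(\tau,y_i).
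$$

Carvalho, Polson and Scott explain the horseshoe's adaptivity by an analogy between $\tau$ and the weight $w$ in the discrete mixture $(1-w)\delta_0+wg$ (their §3.1). The likelihood of each observation is linear in $w$, so the log-likelihood is concave, and no data set can favor two separated levels of sparsity over those between them. Is the same true of $\tau$?

The form of (1) gives little reason to think so. For the horseshoe, $\ell$ is in general concave in neither $\tau$ nor $\log\tau$. Moreover, a moderately large observation can be read as noise when $\tau$ is small or as signal when $\tau$ is larger, and each reading might produce its own mode.

We study three issues.

**Concavity under heavy tails:** We find a scale on which the horseshoe log-likelihood is concave, for every $p$ and all data.

**Multiple modes under lighter tails:** We show that the property is lost once the tail exponent exceeds that of the Cauchy.

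**Computation:** We derive upper and lower bounds for the spectral gap of a Gibbs sampler.

### 1.2 The main result

Carvalho, Polson and Scott (§1.4) place the horseshoe in the family $1/(1+\lambda^2)\sim\mathrm{Be}(a,b)$, for which $\lambda$ has density
$$
f(\lambda)\propto\lambda^{2b-1}(1+\lambda^2)^{-a-b}. \tag{2}
$$
We include the rescaled limit $b=\infty$, defined by $\lambda^{-2}\sim\mathrm{Ga}(a,1)$, which gives a Student-$t$ prior with $2a$ degrees of freedom. Throughout this family the density of $\theta_i$ decays like $|\theta_i|^{-2a-1}$.

Call $\ell$ *unimodal* if, for some $\hat\tau\ge0$, it is strictly increasing on $[0,\hat\tau]$ and strictly decreasing on $[\hat\tau,\infty)$.

**Theorem 1.** *Consider the prior (2) with $a>0$ and $1/2\le b\le\infty$.*

*(a) If $a\le1/2$, then $\ell$ is unimodal for every $p$ and every $y\in\mathbb R^p$.*

*(b) If $a>1/2$, then for every $k$ there is a data set for which $\ell$ has at least $k$ local maxima.*

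*Proof.* Part (a) is contained in Corollary 5, and part (b) follows from Theorem 7. □

The horseshoe thus has the lightest tails in this family for which a single mode is guaranteed. Table 1 lists the consequences for common priors.

Table 1: The largest possible number of modes of $\ell$, over all $p$ and all data.

| Prior for $\theta_i$ | $(a,b)$ | Number of modes |
|---|---|---|
| Horseshoe | $(1/2,1/2)$ | one |
| Strawderman–Berger | $(1/2,1)$ | one |
| Cauchy | $(1/2,\infty)$ | one |
| Normal–exponential–gamma, shape $c$ | $(c,1)$ | one if $c\le1/2$, otherwise unbounded |
| Student-$t_\nu$ | $(\nu/2,\infty)$ | one if $\nu\le1$, otherwise unbounded |
| Double-exponential | outside (2); see Theorem 7 | unbounded |

### 1.3 Relationship with earlier work

We know of no earlier proof that the horseshoe likelihood has a unique maximum. The closest results are the following.

1. Johnstone and Silverman (2004) estimate the weight of a discrete mixture by marginal maximum likelihood, using the monotonicity of its score. This is the property that we recover for $\tau$.

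2. Van der Pas, Szabó and van der Vaart (2017) study the maximizer of the horseshoe likelihood over $[1/p,1]$ and bound it from above. Banerjee, Castillo and Villers (2026) obtain concentration with a sharp constant. These are asymptotic statements about data generated from sparse means. Ours concern every data set of every size.

3. The empirical-Bayes estimate of $\tau$ can collapse to zero; see Piironen and Vehtari (2017). Datta, Polson and Sokolov (2025) discuss this problem and record the exact criterion $\sum_i(y_i^2-1)\le0$ for a normal prior. Corollary 5 gives the horseshoe counterpart.

4. Unimodality is classical when there is no noise. Copas (1975) proved it for the Cauchy location–scale likelihood. Under (2), $\log\lambda$ has a log-concave density, a property studied by Schmidt and Makalic (2018). It follows that directly observed $\theta_i$ would give a log-likelihood concave in $\log\tau$, for every $a$ and $b$. The boundary at $a=1/2$ is therefore created by the noise.

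5. Johndrow, Orenstein and Bhattacharya (2020) study geometric ergodicity for samplers in horseshoe regression. Ascolani and Zanella (2024) obtain dimension-free mixing for regular hierarchical models, asymptotically and under assumptions on how the data are generated. Our bound depends on $p$, but needs no such assumptions.

### 1.4 A heuristic for the boundary

For $0<a<1$ and fixed $y$, there are a function $G$ and constants $K,d>0$ such that
$$
L(\tau,y)=1+K\tau^{2a}G(y)-d\,\tau^2(y^2-1)+o(\tau^2),\qquad \tau\to0. \tag{3}
$$
The first two terms are linear in $w=\tau^{2a}$, as in a discrete mixture. They form the sparse approximation of McCullagh and Polson (2018). Taking the logarithm adds a concave term of order $w^2$, while the departure from linearity in (3) has order $w^{1/a}$.

If $a>1/2$, the departure dominates. If $a<1/2$, the concave term dominates. For the horseshoe the two have the same order, so this comparison does not settle the question even near zero.

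## 2 Concavity under heavy tails

### 2.1 A scale for the global parameter

Define
$$
u(\tau)=\tfrac12E\{\log(1+\tau^2\lambda^2)\}.
$$
This is the amount by which the signal increases the expected value of $\log|y_i|$. It is an increasing bijection of $[0,\infty)$.

Let $\kappa=1/(1+\tau^2\lambda^2)$ be the shrinkage coefficient. Then $\tau u'(\tau)=E(1-\kappa)$. For the horseshoe this prior mean weight equals $\tau/(1+\tau)$, and hence $u(\tau)=\log(1+\tau)$.

**Theorem 2.** *Suppose $0<a\le1/2\le b\le\infty$. For every real $y$, $\log m_\tau(y)$ is a concave function of $u(\tau)$, and it is strictly concave if $b<\infty$. For the horseshoe,*
$$
\frac{\partial}{\partial\tau}\left\{(1+\tau)\frac{\partial}{\partial\tau}\log m_\tau(y)\right\}<0\qquad\text{for all }\tau>0.
$$

*Proof.* See the appendix. □

Two lemmas carry the argument. The first compares the curvature of two integrals at a point where their logarithmic slopes agree. It uses the two-crossing argument for convex order of Karlin and Novikoff (1963). From now on, $D=\tau\,d/d\tau$.

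**Lemma 3.** *Assume (2) with $b<\infty$. For $j=1,2$, let $H_j(\tau)=E\{\phi_j(\tau^2\lambda^2)\}$ be finite, with $\phi_j>0$. Suppose that $\phi_1(v)/\phi_2(v)$ is a strictly log-concave function of $\kappa=1/(1+v)$. At any $\tau>0$ where $D\log H_1=D\log H_2$,*
$$
D^2\log H_1<D^2\log H_2.
$$

*Proof.* See the appendix. □

The second lemma supplies the integrals for comparison. Let
$$
N_q(\tau)=E\{(1+\tau^2\lambda^2)^{q/2}\},\qquad -1\le q<2a.
$$
For $q>-1$ this is proportional to $E(|y_i|^q\mid\tau)$, while $N_{-1}(\tau)=L(\tau,0)$.

**Lemma 4.** *Suppose $0<a\le1/2\le b<\infty$. For $-1\le q<2a$ and $q\ne0$, we have $d^2\log N_q/du^2<0$ at every $\tau>0$.*

*Proof.* See the appendix. □

At any given $\tau$, each observation has the same logarithmic slope as one of these moments. Lemma 3 then passes concavity from the moment to the observation.

### 2.2 The empirical-Bayes estimate

**Corollary 5.** *Suppose $0<a\le1/2\le b\le\infty$. Then $\ell$ is unimodal, and its maximizer $\hat\tau$ is a continuous function of the data. For the horseshoe, $\hat\tau=0$ if and only if*
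$$
\sum_{i=1}^p\left\{y_i\int_0^{y_i}e^{x^2/2}\,dx-e^{y_i^2/2}\right\}\le0. \tag{4}
$$

*Proof.* By dominated convergence, $\ell$ is continuous on $[0,\infty)$ and tends to $-\infty$. It is concave in $u$ by Theorem 2. It is also constant on no interval. This follows from strict concavity if $b<\infty$. If $b=\infty$, it follows from analyticity, because $\tau^{-2a}L$ is a Laplace transform in $\tau^2$.

Hence $\ell'>0$ on $(0,\hat\tau)$ and $\ell'<0$ on $(\hat\tau,\infty)$. At any fixed point these signs persist under small changes in the data, which proves continuity.

For the horseshoe, dominated convergence gives
$$
\lim_{\tau\to0}\frac{L(\tau,y)-1}{\tau}=\lim_{\tau\to0}\frac2\pi\int_0^\infty\frac{h_y(x^2)-1}{\tau^2+x^2}\,dx=\frac2\pi\int_0^\infty\frac{h_y(x^2)-1}{x^2}\,dx.
$$
The last integral is $-1$ at $y=0$. Substituting $z=x^2/(1+x^2)$ shows that in general it equals
$$
-1+\frac12\int_0^1(e^{y^2z/2}-1)z^{-3/2}dz=-1+\sum_{n\ge1}\frac{(y^2/2)^n}{n!\,(2n-1)}.
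$$
This is the power series of the summand in (4). A concave function on $[0,\infty)$ is maximized at zero exactly when its right derivative there is nonpositive. □

The estimate can therefore be found by bisection on the score. The restricted estimate of van der Pas et al. (2017) is also unique, being the point of $[1/p,1]$ nearest to $\hat\tau$.

### 2.3 The posterior distribution

If $\tau/(1+\tau)$ has a uniform prior, then $u=\log(1+\tau)$ is standard exponential. Its posterior under the horseshoe is then log-concave.

The half-Cauchy prior differs from this one by a factor proportional to
$$
\frac{(1+\tau)^2}{1+\tau^2}\in[1,2]. \tag{5}
$$
Exact independent draws of $\tau$ can thus be obtained by adaptive rejection sampling (Gilks and Wild, 1992), followed by an acceptance step that succeeds with probability at least $1/2$.

The half-Cauchy prior is not log-concave in $u$, so the next result needs a further argument.

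**Theorem 6.** *Under the horseshoe with $\tau\sim C^+(0,1)$, the posterior densities of $\tau$ and of $\log\tau$ are unimodal for every $p$ and every $y\in\mathbb R^p$.*

*Proof.* See the appendix. □

## 3 Multiple modes under lighter tails

The converse extends beyond the family (2).

**Theorem 7.** *Suppose that one of the following holds.*

*(i) The variable $\lambda$ is unbounded, and $x^2\Pr(\lambda>x)=o[E\{\lambda^2\,1(\lambda\le x)\}]$ as $x\to\infty$.*

*(ii) Its density is $K\lambda^{-A-1}-\delta(\lambda)$, where $1<A<2$, $\delta\ge0$ and $\int_0^\infty\lambda^2\delta(\lambda)\,d\lambda<\infty$.*

*Then for every $k$ there are a data set and $2k+1$ increasing positive values of $\tau$ at which $\ell$ has the signs $-,+,-,\dots,+,-$. In particular, $\ell$ has at least $k$ local maxima.*

*Proof.* See the appendix. □

Condition (i) covers every unbounded $\lambda$ with finite variance, and so the double-exponential prior. It also covers (2) with $a\ge1$.

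Condition (ii) covers (2) with $1/2<a<1$ and $A=2a$. Indeed, the density is $K\lambda^{-A-1}(1+\lambda^{-2})^{-a-b}$ when $b<\infty$, and $K\lambda^{-A-1}\exp(-\lambda^{-2})$ when $b=\infty$. In both cases $0\le\delta(\lambda)\le C\min(\lambda^{-A-1},\lambda^{-A-3})$. No restriction on $b$ is needed.

The sign pattern persists on an open set of data vectors. Nor can it be overcome by a fixed positive, continuous prior density for $\tau$. Repeating the data $n$ times replaces $\ell$ by $n\ell$, so for large $n$ the posterior also has at least $k$ modes.

## 4 An application to Gibbs sampling

Carvalho, Polson and Scott (§3.1) examine the joint law of $\tau$ and the coefficients $\kappa_i=1/(1+\tau^2\lambda_i^2)$, with $\theta$ integrated out. This law suggests a two-block sampler:

- Draw the $\kappa_i$ independently, given $\tau$ and the data.
- Draw $\tau$ given $\kappa_1,\dots,\kappa_p$.

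The resulting chain for $\tau$ is reversible. Let $\mathrm{gap}(y)$ be its spectral gap, whose reciprocal is the relaxation time.

**Theorem 8.** *Let $\tau\sim C^+(0,1)$.*

*(a) For the horseshoe there are universal constants $c,c'>0$ such that, for every $p$ and every $y\in\mathbb R^p$,*
$$
\mathrm{gap}(y)\ge\frac{c}{p\,[1+E\{\log(1+\tau)\mid y\}]^2}\ge\frac{c'}{p\log^2(2+\max_i|y_i|)}.
$$

*(b) For the prior (2) with $a>1/2$, or the double-exponential prior, there are a data set $y$ and a constant $c>0$ with the following property. If $y^{(n)}$ consists of $n$ copies of $y$, then $\mathrm{gap}(y^{(n)})\le e^{-cn}$ for all large $n$.*

*Proof.* See the appendix. □

The observations in part (b) are bounded. On these same data, the horseshoe sampler has relaxation time $O(p)$.

## 5 Final Remarks

The analogy between $\tau$ and a mixing weight has an exact finite-sample form, and it depends on the tails of the local prior. Heavy tails are usually chosen to protect large signals from shrinkage. They also turn out to prevent competing modes for the global parameter, which the log-concave double-exponential prior does not do.

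Theorem 7 is a worst-case statement. Its data sets are constructed for the purpose, and we make no claim about how often multiple modes arise in data drawn from the model.

Our positive results assume a known, common noise variance. They apply to any known $\sigma$, with $\tau\sim C^+(0,\sigma)$, after rescaling. They do not cover unknown variances or general regression designs. We have also left open the region $a\le1/2$, $b<1/2$, and do not claim that the condition $b\ge1/2$ is necessary.

## A Proofs

For the family (2), write $A=2a$, $B=2b$ and $t=\tau^2$. Put
$$
v=t\lambda^2,\qquad \kappa=\frac1{1+v},\qquad z=1-\kappa,\qquad R=\frac{t}{t+v}=\frac{t\kappa}{1+(t-1)\kappa}.
$$
For fixed $t$, $R$ is an increasing function of $\kappa$. With $s=y^2/2$, we have $h_y=e^s\kappa^{1/2}e^{-s\kappa}$.

*Proof of Lemma 3.* The density of $v$ is a constant multiple of $t^av^{b-1}(t+v)^{-a-b}$. At fixed $v$, applying $D$ to its logarithm gives $A-(A+B)R$, and $DR=2R(1-R)$. These quantities are bounded, so we may differentiate under the integral. If $E_j$ denotes expectation under the law of $v$ tilted by $\phi_j$, then
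$$
\begin{aligned}
D\log H_j&=A-(A+B)E_jR,\\
D^2\log H_j&=(A+B)^2\,\mathrm{var}_j(R)-2(A+B)E_j\{R(1-R)\}.
\end{aligned} \tag{6}
$$
The hypothesis says that $E_1R=E_2R$. With the mean fixed, the second line is strictly increasing in $E_jR^2$.

Let $f_1,f_2$ be the two tilted densities of $R$. Their ratio is strictly log-concave in $\kappa$. Hence $f_1>f_2$ on an interval $(r_1,r_2)$, and $f_1\le f_2$ elsewhere. It follows that
$$
E_1R^2-E_2R^2=\int_0^1(r-r_1)(r-r_2)\{f_1(r)-f_2(r)\}\,dr<0. \qquad\square
$$

*Proof of Lemma 4.* Let $E_q$ denote expectation under the law tilted by $\kappa^{-q/2}$, and set
$$
U=Ez,\qquad V=E_qz,\qquad\eta=U/V.
$$
At fixed $\lambda$ we have $Dz=2z(1-z)$ and $D\kappa^{-q/2}=qz\kappa^{-q/2}$. Therefore
$$
Du=U,\qquad D\log N_q=qV,\qquad DV+qV^2=E_q\{2z(1-z)+qz^2\}. \tag{7}
$$
In particular, $d\log N_q/du=q/\eta$. It suffices to prove that $W=qD\eta$ is positive.

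We first derive a differential equation for $\eta$. Under $E_q$, the density of $z$ is proportional to
$$
z^{b-1}(1-z)^{a-q/2-1}\{t+(1-t)z\}^{-a-b}.
$$
The function $z^b(1-z)^{a-q/2}\{t+(1-t)z\}^{1-a-b}$ vanishes at $0$ and $1$. Integrating its derivative and collecting terms gives
$$
E_q\big[(1-t)\{2z(1-z)+qz^2\}-Az+Bt(1-z)+qtz\big]=0.
$$
By (7), this identity and its special case $q=0$ become
$$
\begin{aligned}
(1-t)(DV+qV^2)&=AV-Bt(1-V)-qtV,\\
(1-t)DU&=AU-Bt(1-U).
\end{aligned} \tag{8}
$$
Divide these equations by $V$ and $U$ respectively, and subtract:
$$
(1-t)D\log\eta=Bt(\eta-1)/U+qt+q(1-t)V.
$$
With $\alpha=(1-t)U^2/t$, multiplication by $\eta U/t$ yields
$$
(\alpha/U)\,D\eta=B\eta(\eta-1)+q(U\eta+\alpha). \tag{9}
$$
Now apply $D$ and multiply by $q$. The result is
$$
(\alpha/U)\,DW=\beta W+q^2(\eta\,DU+D\alpha), \tag{10}
$$
where $\beta=B(2\eta-1)+qU-D(\alpha/U)$.

Next we show that the last term of (10) is negative. The second equation in (8) gives
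$$
D\alpha=-2(1-A)U^2/t-2BU(1-U)\le-2U(1-U).
$$
This is the only step that uses $A\le1\le B$.

Since $q>-2$, the law defining $E_q$ is obtained from that defining $E_{-2}$ by a strictly increasing tilt in $z$. Thus
$$
V>E_{-2}z=\frac{E\{z(1-z)\}}{1-U}=\frac{DU}{2(1-U)}.
$$
Equivalently, $\eta\,DU<2U(1-U)$. Together the two bounds give
$$
\eta\,DU+D\alpha<0. \tag{11}
$$

At $\tau=1$ we have $\alpha=0$ and $D(\alpha/U)=-2U$. Equation (9) then gives $B(\eta-1)+qU=0$, so that $\beta=B\eta+2U>0$. By (10) and (11), $W(1)>0$.

Suppose that $W$ has a zero in $(0,1)$. At the largest such zero, $DW\ge0$ and $\alpha>0$. The left side of (10) is then nonnegative and the right side is negative, which is impossible. At the smallest zero in $(1,\infty)$ we would have $DW\le0$ and $\alpha<0$, giving the same contradiction. Hence $W>0$ everywhere. □

*Proof of Theorem 2.* Assume first that $b<\infty$. For any smooth $F$,
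$$
U^2\,\frac{d^2F}{du^2}=D^2F-\frac{DU}{U}\,DF. \tag{12}
$$
The case $y=0$ is Lemma 4 with $q=-1$.

Fix $y\ne0$ and $\tau>0$, and let $r$ be the mean of $R$ under the tilt by $h_y$. Since $h_y/\kappa^{1/2}$ is strictly decreasing in $R$, we have $0<r<E_{-1}R$.

The mean $E_qR$ is continuous in $q$. It tends to zero as $q\uparrow A$, because $N_q\to\infty$ while $E(R\kappa^{-A/2})<\infty$. Hence $E_qR=r$ for some $q\in(-1,A)$. By (6), $D\log L=D\log N_q$ at the chosen $\tau$.

The ratio $h_y/\kappa^{-q/2}=e^s\kappa^{(1+q)/2}e^{-s\kappa}$ is strictly log-concave in $\kappa$. Lemmas 3 and 4, with (12), therefore give
$$
\frac{d^2\log L}{du^2}<\frac{d^2\log N_q}{du^2}\le0
$$
at this $\tau$. If $q=0$, the last inequality holds because $N_0=1$. Continuity extends concavity to $u=0$.

For $b=\infty$, let $X_a$ and $X_b$ be independent standard gamma variables with shapes $a$ and $b$. Up to a change of scale, (2) is the law of $\lambda_b$, where $\lambda_b^2=X_b/(bX_a)$. A change of scale does not affect the statement just proved.

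As $b\to\infty$, $\lambda_b^2$ converges in distribution to $1/X_a$. The functions $L$ converge pointwise because $h_y$ is bounded and continuous. So do the functions $u$, by the uniformly integrable bound
$$
\log(1+t\lambda_b^2)\le\log(1+t/X_a)+X_b/b.
$$
The three-point inequality defining concavity passes to the limit. □

*Proof of Theorem 6.* Here $A=B=1$. We first show that
$$
D^2\log L(\tau,y)<0\qquad\text{for }\tau\ge2. \tag{13}
$$
Theorem 2 says that $(1+\tau)D^2\log L<D\log L$, which proves (13) when $D\log L\le0$. In the remaining case, (6) shows that the mean $r$ of $R$ under the tilt by $h_y$ lies in $(0,1/2)$.

Freeze $t\ge4$ in the definition of $R$, and regard
$$
\phi=R^{\gamma-1/2}(6-5R),\qquad0<\gamma\le1,
$$
as a fixed function of $v$. At this $t$, the tilt by $\phi$ gives $R$ a density proportional to $R^{\gamma-1}(1-R)^{-1/2}(6-5R)$. Beta integrals give
$$
E_\phi R=\frac{\gamma(\gamma+4)}{(\gamma+\frac32)(\gamma+3)},\qquad
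\frac{2E_\phi R^2}{E_\phi R}-1=\frac{\gamma(\gamma+\frac{11}2)}{(\gamma+\frac52)(\gamma+4)}.
$$
The first expression runs from $0$ to $1/2$, so we can choose $\gamma$ to make it equal to $r$. The second is smaller than the first, because
$$
(\gamma+4)^2(\gamma+\tfrac52)-(\gamma+\tfrac{11}2)(\gamma+\tfrac32)(\gamma+3)=\tfrac12\gamma^2+\tfrac{27}4\gamma+\tfrac{61}4>0.
$$
By (6), at the chosen $t$ we then have $D^2\log E\phi=4(2E_\phi R^2-r-r^2)<0$.

To apply Lemma 3, observe that
$$
\frac{h_y}{\phi}\propto\frac{\kappa^{1-\gamma}\{1+(t-1)\kappa\}^{\gamma+1/2}e^{-s\kappa}}{6+(t-6)\kappa}.
$$
Put $\xi=\{\kappa+1/(t-1)\}^{-1}$. The second derivative of $\log(h_y/\phi)$ in $\kappa$ is at most
$$
-\tfrac32\xi^2+\left\{\frac{t-6}{6+(t-6)\kappa}\right\}^2.
$$
For $t\ge6$, the fraction in braces lies in $[0,\xi]$. For $4\le t<6$, its absolute value is at most $1/2$, while $\xi\ge3/4$. The ratio is thus strictly log-concave, and Lemma 3 proves (13).

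Up to constants, the two log posterior densities are $F=\ell+P$, where $P=j\log\tau-\log(1+\tau^2)$ and $j$ is $0$ or $1$. We have
$$
D^2P=-\frac{4\tau^2}{(1+\tau^2)^2},\qquad (1+\tau)D^2P-DP=-j+\frac{2\tau^2(\tau^2-2\tau-1)}{(1+\tau^2)^2}.
$$
For $\tau\ge2$, (13) gives $D^2F<0$. For $\tau\le2$, Theorem 2 gives $(1+\tau)D^2F<DF$. Every stationary point of $F$ is therefore a strict local maximum, so there is at most one. Since $F\to-\infty$ as $\tau\to\infty$, the result follows. When $j=0$, the mode may be at zero. □

*Proof of Theorem 7.* It is enough to obtain the required strict signs for a finite combination of the functions $\log L(\cdot,y)$ with nonnegative coefficients. We can then make the coefficients rational and clear denominators. The resulting integers are the multiplicities of the observations.

*Case (i).* Put $\epsilon(\tau)=\frac12\tau^2E\{\lambda^2\,1(\lambda\le1/\tau)\}$, which tends to zero with $\tau$. For fixed $y$,
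$$
h_y(v)-1=\tfrac12(y^2-1)\,v\,1(v\le1)+O\{\min(v^2,1)\}.
$$
Condition (i) implies that
$$
E\min(\tau^4\lambda^4,1)=4\tau^4\int_0^{1/\tau}x^3\Pr(\lambda>x)\,dx=o\{\epsilon(\tau)\}.
$$
Hence $\log L(\tau,y)/\epsilon(\tau)\to y^2-1$ as $\tau\to0$.

Let $e(\tau)=-\log L(\tau,0)$, which increases continuously from zero. For $y>1$, let $\psi_y(\tau)=2y^{-2}\log L(\tau,y)$. These functions have three properties:

- $\psi_y\le1$, since $h_y\le e^{y^2/2}$.
- For fixed $\tau>0$, $\psi_y(\tau)\to1$ as $y\to\infty$, since $\lambda$ is unbounded.
- For fixed $y$, $\psi_y(\tau)/e(\tau)\to2(1-y^{-2})\in(0,2)$ as $\tau\to0$.

Choose $\sigma_0>0$ with $e(\sigma_0)\le1/2$. For $j=1,\dots,k$ in turn, choose

1. $\tau_j>0$ with $e(\tau_j)\le e(\sigma_{j-1})/10$;
2. $y_j>1$ with $\psi_{y_j}(\tau_i)\ge2/3$ for all $i\le j$;
3. $\sigma_j\in(0,\tau_j)$ with $0\le\psi_{y_j}\le2e$ on $(0,\sigma_j]$.

Then $\sigma_0>\tau_1>\sigma_1>\dots>\tau_k>\sigma_k$, and $\sum_{i>j}e(\tau_i)\le e(\sigma_j)/9$. Consider the nonnegative combination
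$$
F(\tau)=\log L(\tau,0)+3\sum_{i=1}^ke(\tau_i)\psi_{y_i}(\tau).
$$
At $\tau_j$, every term of the sum is nonnegative, so $F(\tau_j)\ge-e(\tau_j)+2e(\tau_j)>0$. At $\sigma_j$,
$$
F(\sigma_j)\le-e(\sigma_j)+6e(\sigma_j)\sum_{i\le j}e(\tau_i)+3\sum_{i>j}e(\tau_i)\le-\tfrac13e(\sigma_j)<0.
$$

*Case (ii).* Define
$$
G(y)=\int_0^\infty\{h_y(x^2)-1\}x^{-A-1}dx,\qquad d=\frac12\int_0^\infty\lambda^2\delta(\lambda)\,d\lambda.
$$
Here $d>0$, because $\lambda^{-A-1}$ is not integrable at zero. We have the exact decomposition
$$
L(\tau,y)=1+K\tau^AG(y)-\int_0^\infty\{h_y(\tau^2\lambda^2)-1\}\delta(\lambda)\,d\lambda. \tag{14}
$$
Since $|h_y(v)-1|\le(1+s)e^sv$, the last integral is at most $2d(1+s)e^s\tau^2$ in absolute value. Dominated convergence gives (3). Because $2A>2$, it follows that for fixed $y$,
$$
\log L(\tau,y)=K\tau^AG(y)-d(y^2-1)\tau^2+o(\tau^2). \tag{15}
$$
Also $G(0)<0$, and
$$
G(y)-G(0)=\frac12\int_0^1(e^{sz}-1)z^{-A/2-1}(1-z)^{(A-1)/2}dz.
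$$
Thus $G$ is continuous and increasing in $|y|$. Restricting the integral to $z\ge1-1/s$ shows that $G(y)\ge C^{-1}e^ss^{-3/2}$ for large $y$.

Fix $0<r_1<\dots<r_n$, where $n=2k+1$. We claim that, for all small $\tau$, the convex cone generated by the vectors
$$
\{\log L(r_j\tau,y)\}_{j=1}^n,\qquad y\in\mathbb R,
$$
is all of $\mathbb R^n$. This will give every sign pattern, including the one required.

Suppose the claim is false. A convex cone other than $\mathbb R^n$ lies in a closed half-space through the origin. Along a sequence $\tau\to0$, there are therefore unit vectors $c(\tau)$, converging to a unit vector $c$, such that
$$
\sum_jc_j(\tau)\log L(r_j\tau,y)\ge0\qquad\text{for all }y. \tag{16}
$$

Choose $y_*>1$ with $G(y_*)>|G(0)|(y_*^2-1)$. Apply (16) at $0$ and at $y_*$, divide by $\tau^A$, and use (15). Since $G(0)$ and $G(y_*)$ have opposite signs,
$$
\sum_jc_jr_j^A=0. \tag{17}
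$$
Next add the same two inequalities, with weights $G(y_*)$ and $|G(0)|$ respectively. The terms of order $\tau^A$ cancel exactly, leaving
$$
d\tau^2\{G(y_*)-|G(0)|(y_*^2-1)\}\sum_jc_j(\tau)r_j^2+o(\tau^2)\ge0.
$$
Consequently
$$
\sum_jc_jr_j^2\ge0. \tag{18}
$$

Now fix $x>0$, and let $y=y(\tau)$ solve $K\tau^AG(y)=x$. The lower bound on $G$ gives $(1+s)e^s=O\{\tau^{-A}\log^{5/2}(1/\tau)\}$. Since $A<2$, (14) shows that $L(r_j\tau,y)\to1+xr_j^A$. By (16),
$$
\Psi(x)=\sum_jc_j\log(1+xr_j^A)\ge0\qquad\text{for all }x>0.
$$
The function $\Psi$ is not identically zero, because the terms of $\Psi'$ have distinct poles.

Put $\gamma=2/A$. Since $1<\gamma<2$, the constant
$$
C_\gamma=\int_0^\infty\{x-\log(1+x)\}x^{-\gamma-1}dx
$$
is finite and positive. Using (17) and a change of scale in each term, we obtain
$$
0<\int_0^\infty\frac{\Psi(x)}{x^{\gamma+1}}\,dx=\sum_jc_j\int_0^\infty\frac{\log(1+xr_j^A)-xr_j^A}{x^{\gamma+1}}\,dx=-C_\gamma\sum_jc_jr_j^2.
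$$
This contradicts (18). □

*Proof of Theorem 8.* Work with $x=\log\tau$. Let $\pi$ denote its posterior law and density, and let $P$ be the transition kernel. Define
$$
J(S)=\int_SP(x,S^c)\,\pi(dx),\qquad\Phi=\inf_{0<\pi(S)\le1/2}\frac{J(S)}{\pi(S)}.
$$
For reversible chains, $\Phi^2/8\le\mathrm{gap}\le2\Phi$ (Lawler and Sokal, 1988). For part (a) we combine an isoperimetric bound with the overlap of nearby transitions, following the method of Lovász and Simonovits (1993).

*Part (a).* Let $Q$ be the distribution function of $u=\log(1+\tau)$ under the density proportional to $e^{\ell-u}$, and let $M$ be its median. This density is log-concave by Theorem 2, so its hazard rate $Q'/(1-Q)$ is nondecreasing.

For $u'\le u\le M$, it follows that $Q'(u')\le2Q'(u)$, and so $Q(u)\le2uQ'(u)$. In particular, the hazard rate is at least $1/(2M)$ for $u\ge M$.

The corresponding density of $x$ is $(1-e^{-u})Q'(u)$. Since $1-e^{-u}\ge u/(1+u)$, this density is at least $\min(Q,1-Q)/\{2(1+M)\}$. Passing to the half-Cauchy prior by (5) loses at most a factor of two. Thus, with $\Pi$ the distribution function of $\pi$,
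$$
\pi(x)\ge\rho\min\{\Pi(x),1-\Pi(x)\},\qquad\rho=\frac1{4(1+M)}. \tag{19}
$$

The conditional law of $\kappa_i$ given $(x,y_i)$ has score $-2\{R_i-E(R_i\mid x,y_i)\}$ in $x$. Its Fisher information is at most one, since $0\le R_i\le1$. By independence and the Cauchy–Schwarz inequality, the joint conditional laws at $x$ and $x'$ are within $\sqrt p\,|x-x'|/2$ in total variation. The same bound holds for $P(x,\cdot)$ and $P(x',\cdot)$.

Take $S$ with $0<\pi(S)\le1/2$, and set
$$
S_1=\{x\in S:P(x,S^c)<\tfrac14\},\qquad S_2=\{x\notin S:P(x,S)<\tfrac14\},\qquad S_3=(S_1\cup S_2)^c.
$$
The sets $S_1$ and $S_2$ are at distance at least $p^{-1/2}$. Since $J(S)=J(S^c)$, we also have $J(S)\ge\pi(S_3)/8$.

If either $S_1$ or $S_2$ has mass less than $\pi(S)/2$, then $\pi(S_3)\ge\pi(S)/2$. Otherwise, each contains a point at which $\min(\Pi,1-\Pi)\ge\pi(S)/6$. Between these two points lies an open interval of length $p^{-1/2}$ contained in $S_3$. By (19), $\pi(S_3)\ge\rho\,\pi(S)/(6\sqrt p)$.

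It follows that $\Phi\ge\rho/(48\sqrt p)$. Markov's inequality and (5) give $M\le2E_Qu\le4E(u\mid y)$, which proves the first bound.

For the second, let $T=1+\max_i|y_i|$. Restricting to $1\le\lambda\le2$ shows that $m_T(y_i)\ge C^{-1}/T$ for every $i$. On the other hand,
$$
m_\tau(y_i)\le E\{(1+\tau^2\lambda^2)^{-1/2}\}\le\tau^{-1/2}E(\lambda^{-1/2}).
$$
Hence $\hat\tau\le C'T^2$, with $C'$ universal. Beyond $u(\hat\tau)$, the function $e^uQ'(u)$ is decreasing, so $E_Qu\le u(\hat\tau)+1$. By (5),
$$
E(u\mid y)\le2E_Qu\le2\log(1+C'T^2)+2.
$$

*Part (b).* Regard $\ell$ as a function of $x$. By Theorem 7, there are data, points $x_-<x_0<x_+$ and $\varepsilon>0$ such that $\ell(x_\pm)>\ell(x_0)+2\varepsilon$. For $n$ copies of these data, the posterior density is
$$
\pi_n(x)=Z_n^{-1}e^{n\{\ell(x)-\ell(x_0)\}}\operatorname{sech}x.
$$
By continuity of $\ell$, both $S=(-\infty,x_0)$ and its complement have mass at least $C^{-1}e^{n\varepsilon}/Z_n$.

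Under each of the priors in question, $\log\lambda$ has a log-concave density. The conditional density $\pi_n(x\mid\kappa)$, given all the shrinkage coefficients, is therefore log-concave. On at least one side of $x_0$, it is bounded by its value at $x_0$. For any $T>0$, this gives
$$
\min\{\pi_n(S\mid\kappa),\pi_n(S^c\mid\kappa)\}\le T\pi_n(x_0\mid\kappa)+\pi_n(|x-x_0|>T\mid\kappa).
$$
The flow $J(S)$ is the posterior expectation of $\pi_n(S\mid\kappa)\pi_n(S^c\mid\kappa)$. With $\Delta=\sup\ell-\ell(x_0)<\infty$, we obtain
$$
J(S)\le T\pi_n(x_0)+\pi_n(|x-x_0|>T)\le C(T+e^{n\Delta-T})/Z_n.
$$
Taking $T=n\Delta$ gives $\Phi\le C'ne^{-n\varepsilon}$, which proves part (b). □
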